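\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}^d}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Proj}{\mathsf{P}}
\newcommand{\sn}[2]{\langle #1\rangle_{#2}}
\newcommand{\tn}[2]{\|#1\|_{#2,\P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\leak}{leak}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Sharp Threshold for Benign Overfitting in\\ Sobolev Spaces of Growing Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

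\begin{document}
\maketitle

\begin{abstract}
In fixed dimension, interpolating noisy data by a function of nearly minimal Sobolev norm is known to be harmful. We determine what happens when the dimension $d$ grows slowly with the sample size $n$. Consider uniform inputs on the torus, Gaussian noise of variance $\sigma^2$, and the interpolator minimizing $\|\nabla^k f\|_{L^p}$, where $1<p<\infty$. If $d\to\infty$, $n\ge d^{2d}$ and $k/d\to\kappa$, we prove that its prediction error converges in distribution to a centered Gaussian of variance $(2\kappa-1)_+\sigma^2$, whatever the value of $p$. Thus overfitting is benign when $\kappa\le1/2$ and tempered otherwise. The threshold is $k=d/2$, rather than the embedding threshold $k=d/p$. For $p>2$ a whole range of smoothness is benign, however slowly the dimension grows, while for $p<2$ none is. The proof rests on the fact that a high-dimensional ball of frequencies has little overlap with most of its translates.
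\end{abstract}

\section{Introduction}

A model that fits noisy labels exactly can still predict well. For natural minimum-norm rules, this behavior, called benign overfitting, has mostly been established when the input dimension is at least a power of the sample size. In fixed dimension the known results for Sobolev norms are negative. Karhadkar, Sietsema, Needell and Mont\'ufar \cite{KSNM} recently proved that approximately norm-minimizing interpolators in $W^{k,p}$ have excess risk bounded away from zero when $d/p<k<1.5d/p$. Their theorem extends earlier work on the Hilbert case to all $p\in[1,\infty)$.

Their lower bound depends on $d$ in an unspecified way, and they leave open the regime between fixed and very high dimension. Does the harm disappear as soon as the dimension grows? Does the exponent $p$, which does not change the conclusion in fixed dimension, then matter? We answer both questions for slowly growing dimension by computing the limiting error exactly.

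\subsection*{Our contributions}

Theorem~\ref{thm:main} states that when $k/d\to\kappa$, the prediction error is asymptotically
\[
\mathcal N\big(0,\ (2\kappa-1)_+\,\sigma^2\big).
\]
The exponent $p$ does not appear in this formula. It enters only through the constraint $k>d/p$, which is needed for interpolation to make sense. This has several consequences.
\begin{itemize}
\item For $p>2$, overfitting is benign on the whole interval $1/p\le\kappa\le1/2$. No bandwidth is tuned, and the interpolator may have a number of continuous derivatives proportional to $d$. For $p\ge3$ this interval contains the entire range of smoothness treated in \cite{KSNM}.
\item For $p<2$, overfitting is never benign. The limiting variance is at least $(2/p-1)\sigma^2$, even if $k-d/p$ stays bounded.
\item For $\kappa>1/2$, overfitting is tempered, and the variance is the one predicted for kernel interpolation under a Gaussian design ansatz \cite{Mallinar}. We prove it without that ansatz, and show that it also governs the nonlinear problems $p\ne2$.
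\item The result holds simultaneously for all interpolators whose seminorm is within a factor $1+o(1)$ of the minimum.
\end{itemize}
Our data model is narrower than that of \cite{KSNM}: inputs are uniform on the torus and the noise is Gaussian. Since the constants relating equivalent Sobolev norms depend on $d$, we also have to fix one, and we use the rotation-invariant top-order seminorm. The limit law determines the risk for bounded losses. For the squared loss it gives a lower bound, and consistency after clipping in the benign phase.

\medskip
\noindent\textbf{Organization:} Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:setup} states the theorem. Section~\ref{sec:overview} describes the argument and states the intermediate results, from which Section~\ref{sec:proof} derives the theorem. The appendices contain the remaining proofs.

\section{Related work}\label{sec:related}

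Benign overfitting was characterized for linear regression in \cite{Bartlett}, and the distinction between benign, tempered and catastrophic overfitting comes from \cite{Mallinar}. The latter paper predicts an excess risk of $(\alpha-1)\sigma^2$ for kernels with eigenvalues $j^{-\alpha}$, by treating the eigenfunctions as Gaussian features. For $W^{k,2}$ one has $\alpha=2k/d$. Predictions of this kind can be too optimistic for actual kernels in fixed dimension \cite{BS24}.

For Sobolev kernels in fixed dimension, inconsistency was proved in \cite{RZ,Buchholz}. The paper \cite{Haas} extends these results and restores consistency by adding a narrow spike to the kernel. The closest work to ours is \cite{KSNM}, from which we take the problem for general $p$ and the notion of approximate norm minimization. When $n$ is polynomial in $d$, kernel interpolation is well understood \cite{LRZ,GMMM}. Subpolynomial dimension is studied in \cite{MVS}, under the Gaussian ansatz.

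For norms that are not Hilbertian, sharp results concern linear models with Gaussian or well-concentrated features \cite{Koehler,KB,BS26,ALSS}. Kur and Bizeul \cite{KB} use uniform convexity to analyze minimum-norm interpolators, as we do. Barzilai and Shamir \cite{BS26} show that the dual of $\ell_p$ interpolation is approximately Euclidean for independent sub-Gaussian coordinates, which is similar in spirit to our treatment of $\kappa>1/2$. These results do not apply to the strongly dependent features of a Sobolev space. We know of no earlier proof of benign overfitting, or of an exact error law, for $W^{k,p}$ with $p\neq2$.

Several of our tools have known origins. Nordio, Chiasserini and Viterbo \cite{NCV} found the Marchenko--Pastur law for Fourier matrices with a cube of frequencies, letting first the size and then the dimension tend to infinity. We pass from quadratic forms to resolvents in the standard way \cite{BaiZhou}. Lemma~\ref{lem:ball} is an elementary periodic substitute for the exponential gain in Beckner's sharp Hausdorff--Young inequality \cite{Beckner}. The benign phase uses Talagrand's transportation inequality \cite{Talagrand}.

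\section{Setup and main result}\label{sec:setup}

Let $\T=\R^d/\Z^d$ with its uniform probability measure. For an integer $k$, let $\nabla^kf$ be the tensor of derivatives of order $k$, with its Euclidean norm
\[
|\nabla^kf|^2=\sum_{a_1,\dots,a_k=1}^d|\partial_{a_1}\cdots\partial_{a_k}f|^2=\sum_{|\alpha|=k}\frac{k!}{\alpha!}|\partial^\alpha f|^2 .
\]
The seminorm $\|\nabla^kf\|_p$ vanishes only on constants. If $1<p<\infty$, $k>d/p$ and the inputs are distinct, the problem
\begin{equation}\label{eq:problem}
\min_{f\in W^{k,p}(\T)}\|\nabla^kf\|_p\qquad\text{subject to }f(x_i)=y_i\text{ for }1\le i\le n
\end{equation}
has a unique solution $f^*$, by reflexivity and strict convexity. Following \cite{KSNM}, we call an interpolator $f$ a \emph{$\gamma$-ANM solution} (approximately norm minimizing) if $\|\nabla^kf\|_p\le\gamma\|\nabla^kf^*\|_p$. We write $\mathcal F_\gamma$ for the set of these solutions.

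\medskip
\noindent\textbf{Notation:} We put $q=p/(p-1)$, $X=(x_1,\dots,x_n)$, $h(X)=(h(x_i))_i$ and $e_\zeta(x)=e^{2\pi i\zeta\cdot x}$. The spectrum of a function is the support of its Fourier coefficients. For a random function $u$, let $\tn ur=(\E\|u\|_r^r)^{1/r}$. We measure smallness by
\[
\|h\|_0=\int\min(1,|h|),\qquad \|h\|_{0,X}=\frac1n\sum_i\min(1,|h(x_i)|).
\]
Positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $p$, $\kappa$ and any subscripts. Limits are taken along the sequence in Assumption~\ref{ass:scaling}. Estimates are asserted far enough along it, where ``far enough'' may depend on all fixed parameters.

\subsection{Assumptions on scaling and data distribution}

\begin{assumption}[Scaling]\label{ass:scaling}
The exponent $p\in(1,\infty)$ is fixed, and $(d,k,n)$ runs through a sequence with
\[
d\to\infty,\qquad n\ge d^{2d},\qquad k\ge d/p+1/d,\qquad k/d\to\kappa<\infty .
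\]
\end{assumption}

There is no upper bound on $n$. The assumption therefore covers every dimension $d\to\infty$ with $d\le\log n/(2\log\log n)$, and also the iterated limit in which $n\to\infty$ first. For rational $p$, the third condition is eventually the same as $k>d/p$.

\begin{assumption}[Data]\label{ass:data}
The inputs $x_i$ are independent and uniform on $\T$, and $y_i=g(x_i)+\sigma\xi_i$. Here $\sigma>0$ is fixed, $\xi\sim\mathcal N(0,I_n)$ is independent of $X$, and $\|\nabla^kg\|_p\le n^{k/d}$.
\end{assumption}

The target may change along the sequence. For instance, it may be any real function $\sum c_\zeta e_\zeta$ with $\sum|c_\zeta|\le1$ and frequencies $|\zeta|\le n^{1/d}/(2\pi)$.

\subsection{Main theorem}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:scaling} and~\ref{ass:data} hold, let $\gamma\ge1$ tend to $1$, and let $Z\sim\mathcal N(0,1)$. For every bounded Lipschitz function $\phi:\R\to\R$,
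\[
\sup_{f\in\mathcal F_\gamma}\left|\int_{\T}\phi\big(f(x)-g(x)\big)\,dx-\E\,\phi\Big(\sigma\sqrt{(2\kappa-1)_+}\,Z\Big)\right|\longrightarrow0
\]
in probability over the training set.
\end{theorem}

For the squared loss the theorem gives the following dichotomy.

\begin{corollary}\label{cor:square}
Suppose also that $|g|\le B$ for a fixed $B$, and let $\bar f$ be $f$ clipped to $[-B-1,B+1]$.
\begin{enumerate}
\item If $\kappa\le1/2$, then $\sup_{f\in\mathcal F_\gamma}\|\bar f-g\|_2^2\to0$ in probability.
\item If $\kappa>1/2$, then $\inf_{f\in\mathcal F_\gamma}\|f-g\|_2^2\ge(2\kappa-1)\sigma^2-o_\P(1)$. Moreover, $\inf_{f\in\mathcal F_\gamma}\|\bar f-g\|_2^2\ge c_\sigma$ with probability tending to one.
\end{enumerate}
\end{corollary}

\section{Proof overview and supporting results}\label{sec:overview}

The argument has three parts.
\begin{enumerate}
\item We identify a scale $K$ for the cost of fitting the noise. Small sub-Gaussian changes of the labels can be fitted exactly at cost $o(K)$.
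\item A function of cost $o(K)$ that is small on the data is small on most of the torus. Together with uniform convexity, this makes the solution of \eqref{eq:problem} stable.
\item If $\kappa\le1/2$, the solution is close to a space of dimension $o(n)$, and stability then forces it to forget the noise. If $\kappa>1/2$, the $k$th derivative of a Hilbert space estimator has nearly constant modulus, which makes that estimator nearly optimal for every $p$.
\end{enumerate}

\subsection{Balls of frequencies}

Let $\rho\asymp\sqrt d\,n^{1/d}$ be the radius of the Euclidean ball of volume $n$. Define
\[
v(\zeta)=(|\zeta|/\rho)^d,\qquad \Lambda_M=\{\zeta\in\Z^d:v(\zeta)\le M\},\qquad T=(2\pi\rho)^{-k}\nabla^k .
\]
Then $Te_\zeta=t_\zeta e_\zeta$, where $t_\zeta=(i\zeta/\rho)^{\otimes k}$ and $|t_\zeta|=v(\zeta)^{k/d}$. Since $\rho\gtrsim d^{5/2}$, comparing lattice points with unit cubes gives, for each fixed $\theta>0$,
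\begin{equation}\label{eq:count}
|\Lambda_M|=(1+o(1))Mn\qquad\text{uniformly in }M\ge\theta^d .
\end{equation}
Let $\Proj_M$ be the Fourier projection onto $\Lambda_M$, and let $D_M=|\Lambda_M|^{-1}\sum_{\zeta\in\Lambda_M}e_\zeta$. For functions that will be placed at each of the $n$ inputs, the natural norms are $\sn ur=n^{1/r}\|u\|_r$. They are log-convex in $1/r$.

\begin{lemma}\label{lem:ball}
Fix $\theta>0$. The following hold uniformly in $M\ge\theta^d$.
\begin{enumerate}
\item For each fixed even $m\geq2$, $\sn{D_M}m^m\le d^m(e/m)^{d/2}/M$.
\item At most $e^{-d/20}|\Lambda_M|$ vectors $\eta$ satisfy $|\Lambda_M\cap(\Lambda_M+\eta)|>e^{-d/20}|\Lambda_M|$.
\item For each fixed $r\in(2,\infty)$, every Hilbert-valued $u$ with spectrum in $\Lambda_M$ satisfies
\[\sn ur\le e^{-c_rd}M^{1/2-1/r}\sn u2.\]
\end{enumerate}
\end{lemma}

\subsection{The cost of fitting noise}

If $\kappa>1/2$, we set $K=1$. Suppose that $\kappa\le1/2$, so that $p\ge2$. By Lemma~\ref{lem:ball}(3), we can fix $b>0$ such that
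\begin{equation}\label{eq:b}
\sn up\le\sn u2\qquad\text{whenever $u$ has spectrum in }\Lambda_{e^{2bd}} .
\end{equation}
Put $\beta=2k/d-1$, and define $M_*$ by $\log M_*=\min(bd,1/\beta_+)$, with $1/0=\infty$. Then $M_*\to\infty$. With $N(u)=\max(\sn u2,\sn up)$, we set
\begin{equation}\label{eq:K}
K=\inf\{N(T\varphi):\ \varphi\in W^{k,p}(\T),\ \varphi(0)=1,\ \Proj_{M_*}\varphi=0\}.
\end{equation}
We do not need to evaluate this infimum. A near-minimizer will provide interpolators, and the dual problem will provide stability at the same scale.

\begin{lemma}\label{lem:K}
If $\kappa\le1/2$, then $K\to0$ and $K\ge C^{-d}$.
\end{lemma}

Call a random vector $z\in\R^n$ a \emph{$\delta$-residual} if
\[
\E[e^{a\cdot z}\mid X]\le e^{|a|^2/2}\ \text{ for all }a\in\R^n,\qquad\text{and}\qquad\E|z|^2\le\delta n .
\]
Its coordinates may be dependent, and it may involve randomness beyond the training set. The noise $\xi$ is a $1$-residual.

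\begin{proposition}\label{prop:fit}
For every $\delta$-residual $z$ there is a random $h\in W^{k,p}(\T)$ with $h(X)=z$ and $\tn{Th}p\le CK\delta^c$.
\end{proposition}

\subsection{Stability}

We first represent the high-frequency part of $h$ in terms of $Th$.

\begin{lemma}\label{lem:tail}
Let $\kappa>1/2$ and fix $M>0$. There is a tensor-valued $G_M\in L^q$ such that, for all $h\in W^{k,p}(\T)$,
\[
(h-\Proj_Mh)(x)=n\int G_M(x'-x)\cdot Th(x')\,dx' .
\]
Uniformly over $1$-residuals $z$, we have $\tn{\sum_iz_iG_M(\cdot-x_i)}q\le CM^{1/2-\kappa}+o(1)$.
\end{lemma}

For $\kappa\le1/2$, duality in \eqref{eq:K} gives a similar representation. In both cases we obtain a uniform law of large numbers.

\begin{proposition}\label{prop:stable}
We have
\[\lim_{\epsilon\to0}\ \limsup\ \E\sup_{\|Th\|_p\le\epsilon K}\big|\|h\|_0-\|h\|_{0,X}\big|=0.\]
\end{proposition}

\subsection{Comparison with a Hilbert space estimator}

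Let $\kappa>1/2$, and fix $\lambda\in(0,1]$ and $M\ge1/\lambda$. Let $F$ minimize
\begin{equation}\label{eq:ridge}
\frac1n|F(X)-\xi|^2+\lambda\|TF\|_2^2
\end{equation}
among functions with spectrum in $\Lambda_M$. The next lemma explains why the limit does not depend on $p$.

\begin{lemma}\label{lem:modulus}
The vector $\xi-F(X)$ is a $C\lambda$-residual and $\mu:=\tn{TF}2\le C$, with $C$ independent of $\lambda$ and $M$. Moreover, $\tn{\,|TF|-\mu\,}r\to0$ for every $r<\infty$.
\end{lemma}

\begin{lemma}\label{lem:law}
There is $s(\lambda,M)\ge0$ such that $\int\phi(F)\to\E\phi(s(\lambda,M)Z)$ in probability for every bounded Lipschitz $\phi$. As $\lambda\to0$ and $M\to\infty$, we have $s(\lambda,M)^2\to2\kappa-1$.
\end{lemma}

\section{Proof of the main theorem}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assumption~\ref{ass:data} gives $\|Tg\|_p\le(c\sqrt d)^{-k}$, which is $o(K)$ by Lemma~\ref{lem:K}. This is all we use about $g$, so we may rescale and take $\sigma=1$. Let $f_z$ be the solution of \eqref{eq:problem} with labels $z$. Uniqueness gives $f_{-z}=-f_z$, and Proposition~\ref{prop:fit} gives
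\begin{equation}\label{eq:energy}
\tn{Tf_\xi}p\le CK .
\end{equation}
We use uniform convexity in the form (A1) of Appendix~\ref{app:background}.

\medskip
\noindent\emph{Reduction to pure noise.} Let $f\in\mathcal F_\gamma$. Since $g+f_\xi$ interpolates the labels,
\[
\|T(f-g)\|_p\le\gamma\big(\|Tf_\xi\|_p+\|Tg\|_p\big)+\|Tg\|_p=\|Tf_\xi\|_p+o_\P(K).
\]
Both $f-g$ and $f_\xi$ interpolate $\xi$. So does their midpoint, whose seminorm is therefore at least that of $f_\xi$. Uniform convexity gives $\sup_{f\in\mathcal F_\gamma}\|T(f-g-f_\xi)\|_p=o_\P(K)$. The functions $f-g-f_\xi$ vanish on $X$, so Proposition~\ref{prop:stable} yields
\[
\sup_{f\in\mathcal F_\gamma}\|f-g-f_\xi\|_0\to0\quad\text{in probability.}
\]
Since $|\int\phi(h)-\int\phi(h')|\le C_\phi\|h-h'\|_0$, it remains to find the limit of $\int\phi(f_\xi)$.

\medskip
\noindent\emph{The case $\kappa\le1/2$.} We show that $\E\|f_\xi\|_0\to0$. Put $\theta=\max(K,1/d)$, which tends to $0$. Since $p\ge2$, Parseval's identity and \eqref{eq:energy} give
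\begin{equation}\label{eq:lowdim}
\tn{f_\xi-\Proj_\theta f_\xi}2\le\theta^{-k/d}\tn{Tf_\xi}2\le CK^{1-k/d}\to0 .
\end{equation}
Draw $n$ further uniform points $X'=(x_1',\dots,x_n')$, independently of $(X,\xi)$. Let $\mathsf s_i=1$ if $\Proj_\theta f_\xi(x_i')>0$, and $\mathsf s_i=-1$ otherwise. The range of $\Proj_\theta$ has dimension $o(n)$. By (A3), conditionally on $(X,X')$ the vector $\mathsf s$ takes at most $e^{\delta n}$ values, for a deterministic $\delta\to0$.

Condition on $(X,X')$ and on a value of $\mathsf s$ that has conditional probability $\pi$. Talagrand's inequality (A5) couples $\xi$ with a standard Gaussian vector $\xi'$ at mean square distance at most $2\log(1/\pi)$. We average over $\mathsf s$, whose conditional entropy is at most $\delta n$. This produces a standard Gaussian vector $\xi'$ with
\[
\xi'\text{ independent of }(X,X',\mathsf s),\qquad\E|\xi-\xi'|^2\le2\delta n .
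\]
By the Cauchy--Schwarz inequality, $(\xi-\xi')/2$ is a $\delta$-residual. Proposition~\ref{prop:fit} gives $h$ with $h(X)=\xi-\xi'$ and $\tn{Th}p=o(K)$. Then $f_{\xi'}+h$ interpolates $\xi$. Since $(X,\xi')$ and $(X,\xi)$ have the same law,
\[
\tn{T(f_{\xi'}+h)}p\le\tn{Tf_\xi}p+o(K).
\]
The midpoint argument, now in $L^p(\P\times dx)$, gives $\tn{T(f_\xi-f_{\xi'})}p=o(K)$. Also $\E\|f_\xi-f_{\xi'}\|_{0,X}\le\sqrt{2\delta}$. Apply Proposition~\ref{prop:stable} to $X$ and then to $X'$. Its uniformity allows the function to depend on both samples, and we obtain
\begin{equation}\label{eq:close}
\E\|f_\xi-f_{\xi'}\|_{0,X'}\to0 .
\end{equation}

Let $\chi(t)=\max(-1,\min(1,t))$. Using \eqref{eq:lowdim} twice and then \eqref{eq:close},
\begin{align*}
\E\|f_\xi\|_0&=\frac1n\sum_i\E\,\mathsf s_i\,\chi(\Proj_\theta f_\xi(x_i'))+o(1)\\
&=\frac1n\sum_i\E\,\mathsf s_i\,\chi(f_\xi(x_i'))+o(1)
=\frac1n\sum_i\E\,\mathsf s_i\,\chi(f_{\xi'}(x_i'))+o(1).
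\end{align*}
Each expectation in the last sum is zero. Indeed, $\chi(f_{\xi'}(x_i'))$ is odd in $\xi'$, and $\xi'$ is symmetric and independent of $(X,X',\mathsf s)$. This proves the theorem for $\kappa\le1/2$.

\medskip
\noindent\emph{The case $\kappa>1/2$.} Here $K=1$. For $\lambda\in(0,1]$, choose $M\ge1/\lambda$ with $M^{1/2-\kappa}\le\lambda^2$. Let $F$ minimize \eqref{eq:ridge}, and put $z=\xi-F(X)$. Below, $\varepsilon$ denotes nonnegative quantities satisfying $\lim_{\lambda\to0}\limsup\varepsilon=0$.

By Lemma~\ref{lem:modulus} and Proposition~\ref{prop:fit}, there is an interpolator $\tilde F$ of $\xi$ with $\tn{T(\tilde F-F)}p\le C\lambda^c$. The same lemma then gives
\begin{equation}\label{eq:upper}
\tn{T\tilde F}p\le\mu+\varepsilon .
\end{equation}
To see that this is nearly optimal, define
\[
\Psi=TF+\lambda^{-1}\sum_iz_iG_M(\cdot-x_i).
\]
The first-order condition for \eqref{eq:ridge} reads $\lambda\int TF\cdot Th=\frac1n\sum_iz_i\Proj_Mh(x_i)$ for all $h\in W^{k,p}$. By Lemma~\ref{lem:tail},
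\[
\int\Psi\cdot Th=\frac1{\lambda n}\sum_iz_ih(x_i),\qquad\tn{\Psi-TF}q\le C\lambda+o(1).
\]
In particular, $\int\Psi\cdot Th$ depends only on $h(X)$, and $\tn\Psi q\le\mu+\varepsilon$. Since $\mu\le C$, H\"older's inequality gives
\[
(\mu+\varepsilon)\tn{Tf_\xi}p\ge\E\int\Psi\cdot Tf_\xi=\E\int\Psi\cdot T\tilde F\ge\mu^2-\varepsilon .
\]
For $\varepsilon\le1$, this implies $\tn{Tf_\xi}p\ge\mu-\sqrt\varepsilon$.

Together with \eqref{eq:upper}, the midpoint argument gives $\tn{T(f_\xi-\tilde F)}p\le\varepsilon$, and hence $\tn{T(f_\xi-F)}p\le\varepsilon$. Also $\E\|f_\xi-F\|_{0,X}\le C\sqrt\lambda$. By Proposition~\ref{prop:stable}, $\E\|f_\xi-F\|_0\le\varepsilon$. Lemma~\ref{lem:law} now gives
\[
\E\left|\int\phi(f_\xi)-\E\phi\big(\sqrt{2\kappa-1}\,Z\big)\right|\le\varepsilon .
\]
The left side does not depend on $\lambda$, so it tends to zero.
\end{proof}

\section{Conclusion}

We have found the limiting error of Sobolev interpolation in slowly growing dimension, for every $p\in(1,\infty)$ and every finite limiting ratio $k/d$. The outcome is decided by comparing $k$ with $d/2$. In the Hilbert case this coincides with the boundary at which interpolation becomes possible, so the benign phase reduces to the single value $\kappa=1/2$. It becomes an interval when $p>2$ and disappears when $p<2$.

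Several questions remain. We have not proved an upper bound for the unclipped squared loss, which would require control of large errors on rare sets. The regime $n<d^{2d}$, nonuniform inputs and other equivalent norms are not covered. Finally, our proof in the benign phase uses the symmetry of the noise, and it would be interesting to know what the interpolator estimates when the noise is skewed.

\appendix

\section{Background}\label{app:background}

We use the following standard facts. See \cite{BLM} for (A2), (A4), symmetrization, and the Efron--Stein and Gaussian Poincar\'e inequalities; \cite{Dudley} for (A3); and \cite{Talagrand} for (A5).
\begin{enumerate}
\item[(A1)] \emph{Uniform convexity.} Given $p\in(1,\infty)$ and $B,\epsilon>0$, there is $\delta>0$ such that, in every Hilbert-valued $L^p$ space, $\|u\|,\|u'\|\le\min(B,\|(u+u')/2\|+\delta)$ implies $\|u-u'\|\le\epsilon$. The dimension of the Hilbert space is irrelevant, since it embeds isometrically in scalar $L^p$.
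\item[(A2)] \emph{Rosenthal's inequality.} For independent $Y_i\ge0$ and $r\ge1$, $\E(\sum Y_i)^r\le C_r\big((\sum\E Y_i)^r+\sum\E Y_i^r\big)$.
\item[(A3)] \emph{Sign patterns.} If $a\in\R^n$ and $V\subset\R^n$ is a subspace of dimension at most $\theta n$, where $\theta\le1$, there are at most $(e/\theta)^{\theta n}$ sets of the form $\{i:a_i+w_i>0\}$ with $w\in V$.
\item[(A4)] \emph{Sudakov's inequality.} If $\mathcal A\subset\R^n$ has Gaussian width $W=\E\sup_{a\in\mathcal A}a\cdot\xi$, it has a Euclidean $t$-net of size at most $\exp(CW^2/t^2)$.
\item[(A5)] \emph{Talagrand's inequality.} The standard Gaussian measure, conditioned on a set of measure $\pi$, has a coupling with the unconditioned measure whose mean square distance is at most $2\log(1/\pi)$. The coordinatewise quantile coupling achieves this, so it can be chosen measurably in any parameters.
\end{enumerate}

We also record some properties of a $\delta$-residual $z$. Given $X$, it is centered and has covariance at most $I$, so we may always assume $\delta\le1$. If $A=A(X)$ is a matrix with $\|A\|\le1$, then $Az$ is a $\min(\delta,\E\|A\|_F^2/n)$-residual. For Hilbert-valued $G_i$ depending on $X$, the sub-Gaussian moment bound and Minkowski's inequality give the first estimate below, and Cauchy--Schwarz gives the second:
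\begin{equation}\label{eq:khin}
\E\Big[\Big|\sum_iz_iG_i\Big|^r\,\Big|\,X\Big]\le C_r\Big(\sum_i|G_i|^2\Big)^{r/2},\qquad\frac1n\sum_i\E|z_i|^r\le C_r\sqrt\delta\qquad(r\ge1).
\end{equation}
For a deterministic function $G$, we use (A2) when $r\geq2$, and concavity or subadditivity of $t^{r/2}$ when $r\le2$, to get
\begin{equation}\label{eq:shot}
\Big\|\sum_iz_iG(\cdot-x_i)\Big\|_{r,\P}\le C_r\begin{cases}\sn G2+\sn Gr,&r\ge2,\\ \min(\sn G2,\sn Gr),&1\le r\le2.\end{cases}
\end{equation}

\section{Proof of Corollary~\ref{cor:square}}

We have $\min(1,|f-g|)\le|\bar f-g|\le\min(2B+1,|f-g|)$. Apply Theorem~\ref{thm:main} to $\phi(t)=\min(t^2,L^2)$. The choices $L=2B+1$ and $L=1$ give the statements about $\bar f$. Letting $L\to\infty$ gives the lower bound for $f$. \qed

\section{Proofs from Section~\ref{sec:overview}}

\subsection{Balls of frequencies}

\begin{proof}[Proof of Lemma~\ref{lem:ball}]
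Write $\Lambda=\Lambda_M$ and $s=\rho M^{1/d}/\sqrt d\gtrsim\theta d^2$. Stirling's formula gives $Mn\sim(2\pi es^2)^{d/2}/\sqrt{\pi d}$.

(1) We have $\mathbf 1_\Lambda(\zeta)\le e^{d/2}e^{-|\zeta|^2/(2s^2)}$. For even $m$, the $L^m$ norm is monotone in nonnegative Fourier coefficients. Hence $\|D_M\|_m^m\le(e^{d/2}/|\Lambda|)^m\|\vartheta\|_{L^m(\R/\Z)}^{md}$, where
\[
\vartheta(t)=\sum_{j\in\Z}e^{-j^2/(2s^2)}e^{2\pi ijt}=\sqrt{2\pi}\,s\sum_{j\in\Z}e^{-2\pi^2s^2(t-j)^2}.
\]
The second expression gives $\|\vartheta\|_m^m=(2\pi s^2)^{(m-1)/2}m^{-1/2}(1+O_m(e^{-s^2}))$. By \eqref{eq:count},
\[
\|D_M\|_m^m\le(1+o(1))\frac{(\pi d)^{(m-1)/2}(e/m)^{d/2}}{Mn}.
\]

(2) Let $\nu(\eta)=|\Lambda\cap(\Lambda+\eta)|$. By Parseval's identity and part (1),
\[
\sum_\eta\nu(\eta)^2=|\Lambda|^4\|D_M\|_4^4\le2d^4(e/4)^{d/2}|\Lambda|^3\le e^{-3d/20}|\Lambda|^3 .
\]
The claim follows from Markov's inequality. We call the vectors it counts \emph{exceptional}.

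(3) The Fourier coefficient of $|u|^2$ at $\eta$ is $\sum_\zeta\hat u(\zeta+\eta)\cdot\overline{\hat u(\zeta)}$. Its squared modulus is at most $\|u\|_2^4$, and also at most $\nu(\eta)\sum_\zeta|\hat u(\zeta+\eta)|^2|\hat u(\zeta)|^2$. Use the first bound for exceptional $\eta$ and the second for the others. This gives $\|u\|_4^4\le2e^{-d/20}|\Lambda|\|u\|_2^4$. Now interpolate with $\|u\|_2$ if $r<4$, and with $\|u\|_\infty\le|\Lambda|^{1/2}\|u\|_2$ if $r>4$.
\end{proof}

\subsection{Interpolation by spikes}

Put $\bar p=\max(p,2)$ and $\tau=1/(4\bar p)$. A \emph{spike} is a real even function $\varphi\in W^{k,\bar p}(\T)$ with $\varphi(0)=1$. For even $m\ge2$, define
\[
\cost(\varphi)=\max\big(\sn{T\varphi}2,\ \sn{T\varphi}{\bar p},\ n\|\widehat{T\varphi}\|_\infty\big),\qquad
\leak_m(\varphi)=(n\|\hat\varphi\|_\infty)^m+\sn\varphi2^m+\sn\varphi m^m .
\]
Translates of a spike fit all of a residual except a part controlled by the leakage.

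\begin{lemma}\label{lem:step}
Let $\varphi$ be a spike and $z$ a $\delta$-residual. There is a linear combination $h$ of the functions $\varphi(\cdot-x_i)$ such that $\tn{Th}{\bar p}\le C\cost(\varphi)\delta^\tau$, and $z-h(X)$ is a $\min(\delta,C_m\leak_m(\varphi))$-residual for every even $m\geq2$.
\end{lemma}

\begin{proof}
Let $O$ be the symmetric matrix with zero diagonal and other entries $\varphi(x_i-x_j)$. Let $\Pi$ be its spectral projection for the eigenvalues outside $[-1/2,1/2]$. Set
\[
a=(I+O)^{-1}(I-\Pi)z,\qquad h=\sum_ia_i\varphi(\cdot-x_i),
\]
where the inverse is taken on the range of $I-\Pi$. Then $a/2$ is a $\delta$-residual and $z-h(X)=\Pi z$.

\emph{The remaining residual.} Since $\|\Pi\|_F^2\le2^m\tr O^m$, it suffices to prove $\E\tr O^m\le C_mn\leak_m(\varphi)$. We use a case of the noncommutative Rosenthal inequality \cite{JX}: for bounded i.i.d.\ vectors $V_i$ in a Hilbert space and an integer $l\ge1$,
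\begin{equation}\label{eq:nc}
\E\tr A^l\le C_l\big(\tr\Sigma^l+n\E|V_1|^{2l}\big),\qquad A=\sum_{i=1}^nV_iV_i^*,\quad\Sigma=\E A .
\end{equation}
Here is a proof for $l\ge2$, the case $l=1$ being trivial. Write $A=A'+V_1V_1^*$, and define $t\geq0$ by $|V_1|^2t^{l-1}=V_1^*A'^{\,l-1}V_1$. Jensen's inequality gives $V_1^*A'^jV_1\le|V_1|^2t^j$ for $j\le l-1$. Expanding the power,
\[
V_1^*A^{l-1}V_1\le|V_1|^2(t+|V_1|^2)^{l-1}\le2^l\big(V_1^*A'^{\,l-1}V_1+|V_1|^{2l}\big).
\]
Multiply by $n$ and take expectations. H\"older's inequality gives
\[\E\tr A^l\le2^l\big((\tr\Sigma^l)^{1/l}(\E\tr A^l)^{1-1/l}+n\E|V_1|^{2l}\big),\]
which implies \eqref{eq:nc}.

Let $J$ be a diagonal matrix with independent uniform $\{0,1\}$ entries. Then $O=4\E_J[JO(I-J)]$. For fixed $J$, the nonzero block of $JO(I-J)$ has the law of a submatrix of $O'=(\varphi(x_i-x_j'))_{ij}$, where $X'$ is an independent copy of $X$. Convexity and monotonicity of Schatten norms give $\E\tr O^m\le4^m\E\tr(O'^*O')^{m/2}$.

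Apply \eqref{eq:nc} with $l=m/2$ to the rows of $O'$, conditionally on $X'$. By (A2), the second term has expectation at most $C_mn(\sn\varphi2^m+\sn\varphi m^m)$. In the first term, $\Sigma$ is the Gram matrix of the vectors $\sqrt n\,\varphi(\cdot-x_j')\in L^2$. Apply \eqref{eq:nc} again to these vectors. They have length $\sn\varphi2$, and the new operator $\Sigma$ has eigenvalues $n^2|\hat\varphi(\zeta)|^2$. The resulting bound is
\[C_mn\big((n\|\hat\varphi\|_\infty)^{m-2}\sn\varphi2^2+\sn\varphi2^m\big)\le C_mn\leak_m(\varphi).\]

\emph{The cost.} Let $G_i=T\varphi(\cdot-x_i)/\cost(\varphi)$ and $Y=\sum_ia_iG_i$. The matrix $\Gamma_{ij}=n\int G_i\cdot G_j$ has $\Gamma_{ii}\le1$. For $i\ne j$,
\[\E\Gamma_{ij}^2=n^2\cost(\varphi)^{-4}\sum_\zeta|\widehat{T\varphi}(\zeta)|^4\le1/n.\]
Thus $\E\|\Gamma\|_F^2\le2n$. The conditional covariance $\mathcal C$ of $a$ satisfies $\E\|\mathcal C\|_F^2\le4\E\tr\mathcal C\le16\delta n$. Hence $\tn Y2^2=n^{-1}\E\tr(\mathcal C\Gamma)\le C\sqrt\delta$.

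At each point $x$, let $j$ be the first index maximizing $|G_j(x)|$. Put $Y_1=a_jG_j$ and $Y_2=Y-Y_1$. For $r\in\{2,\bar p\}$, \eqref{eq:khin} gives $\tn{Y_1}r^r\le n^{-1}\sum_i\E|a_i|^r\le C\sqrt\delta$. In particular, $\tn{Y_2}2\le C\delta^{1/4}$. Next,
\[
\Big(\sum_{i\ne j}|G_i|^2\Big)^2\le\sum_{i\ne i'}|G_i|^2|G_{i'}|^2=4\E_J\Big(\sum_iJ_{ii}|G_i|^2\Big)\Big(\sum_i(1-J_{ii})|G_i|^2\Big).
\]
For fixed $J$ and $x$ the two factors are independent, and by (A2) each has bounded moment of order $\bar p/2$. Jensen's inequality and \eqref{eq:khin} therefore give $\tn{Y_2}{2\bar p}\le C$. Interpolating between the exponents $2$ and $2\bar p$ yields $\tn{Y_2}{\bar p}\le C\delta^{1/(4(\bar p-1))}$. Thus $\tn Y{\bar p}\le C\delta^\tau$.
\end{proof}

To finish an interpolation exactly we use bump functions, as in \cite{RZ,KSNM}. We modify them by linear factors, so that close neighbors are not too expensive.

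\begin{lemma}\label{lem:bump}
Every $\delta$-residual $z$ has an interpolator $h$ with $\tn{Th}{\bar p}\le C^d\delta^\tau$.
\end{lemma}

\begin{proof}
Let $r_0$ be the radius of the ball of volume $1/n$. Then $r_0<1/4$ and $r_0\rho\asymp d$. Let $B_i$ be the ball of radius $r_0$ about $x_i$, identified with a Euclidean ball. With products over the $j\ne i$ such that $x_j\in B_i$, set
\[
\psi_i(x)=\mathbf 1_{B_i}(x)\Big(1-\frac{|x-x_i|^2}{r_0^2}\Big)^{k+1}\prod_j\frac{(x-x_j)\cdot(x_i-x_j)}{|x_i-x_j|^2},\qquad W_i=\prod_j\frac{3r_0}{|x_i-x_j|}.
\]
Then $\psi_i\in C^k$ and $\psi_i(x_j)=\mathbf 1_{i=j}$.

Fix $x\in B_i$. The polynomial defining $\psi_i$ has modulus at most $5^{k+1}W_i$ at $x+w$, for every $w\in\mathbb C^d$ with $|w|\le r_0$. By Cauchy's estimate, its Taylor term $P(w)=\sum_{|\alpha|=k}\partial^\alpha\psi_i(x)w^\alpha/\alpha!$ satisfies $|P(w)|\le5^{k+1}W_i(|w|/r_0)^k$ for all $w$. For a standard complex Gaussian vector $w$, we have $\E|P(w)|^2=|\nabla^k\psi_i(x)|^2/k!$ and $\E|w|^{2k}\le(d+k)^k$. It follows that
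\[
|T\psi_i|\le5^{k+1}W_i\left(\frac{\sqrt{k(d+k)}}{2\pi\rho r_0}\right)^k\le C^dW_i .
\]
Let $h=\sum_iz_i\psi_i$, and let $\mathsf n(x)$ count the balls containing $x$. Then
\[
\|Th\|_{\bar p}^{\bar p}\le\frac{C^d}n\sum_i|z_i|^{\bar p}\,W_i^{\bar p}\cdot n\int_{B_i}\mathsf n^{\bar p-1}.
\]
Given $x_i$, the variable $\mathsf n(x)$ is at most $1$ plus a $\mathrm{Bin}(n-1,1/n)$ variable. For fixed $r$ and large $d$, we have $\E W_i^r\le\big(1+\frac{3^rd}{(d-r)n}\big)^n\le C_r$. So the factors multiplying $|z_i|^{\bar p}$ have bounded second moments. Cauchy--Schwarz and \eqref{eq:khin} give $\E\|Th\|_{\bar p}^{\bar p}\le C^d\delta^{1/4}$.
\end{proof}

\begin{lemma}\label{lem:chain}
Every $\delta$-residual $z$ has an interpolator $h$ with $\tn{Th}{\bar p}\le C\delta^{\tau/2}$. For each fixed $M\ge1$ there is also an $h$ with spectrum in $\Lambda_M$ such that $\tn{Th}2\le C$ and $\E|z-h(X)|^2\le Cn/M$.
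\end{lemma}

\begin{proof}
For $M\ge1$ we have $\cost(D_M)\le2M^{\kappa+1}$, by bounding $TD_M$ in $L^2$ and $L^\infty$. By \eqref{eq:count} and Lemma~\ref{lem:ball}(1),
\[\leak_m(D_M)\le C_mM^{-m/2}+d^m(e/m)^{d/2}.\]
Given $L\ge1$, fix an even $m\ge2L$ with $e/m<4^{-L}$. Then $\leak_m(D_{2^j})\le C_L2^{-jL}$ for $1\le j\le d$.

Apply Lemma~\ref{lem:step} successively with the spikes $D_{2^j}$, $j=1,\dots,d$, each time to the residual left by the previous step. Then apply Lemma~\ref{lem:bump}. After step $j$ we have a $\min(\delta,C_L2^{-jL})$-residual. A minimum is at most a geometric mean, so the total cost is at most
\[
C_L\delta^{\tau/2}\Big(\sum_{j=1}^d2^{j(\kappa+1)}2^{-(j-1)L\tau/2}+C^d2^{-dL\tau/2}\Big).
\]
The bracket is bounded once $L$ is large enough in terms of $p$ and $\kappa$. For the second statement, stop after step $\lfloor\log_2M\rfloor$.
\end{proof}

\subsection{The optimal spike}

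Throughout this subsection $\kappa\le1/2$. Define
\[
S(A,B)=\frac1n\sum_{A<v(\zeta)\le B}v(\zeta)^{-1-\beta}.
\]
By \eqref{eq:count} and a dyadic decomposition, $S(A,B)\asymp\int_A^Bv^{-1-\beta}dv$ whenever $e^{-bd}\le A\le B/2$. If $h$ has spectrum in $\{A<v\le B\}$, Cauchy--Schwarz gives
\begin{equation}\label{eq:CS}
|h(0)|\le S(A,B)^{1/2}\sn{Th}2,
\end{equation}
with equality when $\hat h$ is proportional to $v^{-1-\beta}$ on that set. Use this extremal function in \eqref{eq:K}, with $(A,B)=(M_*,M_*^2)$. By \eqref{eq:b} and $M_*^\beta\le e$,
\begin{equation}\label{eq:S}
K^{-2}\ge S(M_*,M_*^2)\gtrsim\max\big(\log M_*,\ S(1/M_*,M_*)\big).
\end{equation}
In particular, $K\to0$. Also $K>0$, by the Sobolev embedding theorem.

\begin{lemma}\label{lem:spike}
There is a spike $\varphi$ with $\Proj_{M_*}\varphi=0$, $\cost(\varphi)\le7K$, $\|\varphi\|_\infty\le7$, and
\[\max(\sn\varphi2,\ n\|\hat\varphi\|_\infty)\le7KM_*^{-k/d}\le M_*^{-1/p}.\]
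For each fixed $\theta\in(0,1)$, the spike $\varphi_\theta=\varphi D_{\theta^d}$ satisfies
\[
\cost(\varphi_\theta)\le7K(1+C\theta)^k,\qquad\leak_m(\varphi_\theta)\le2M_*^{-m/p}+(7d)^m(e/m)^{d/2}\theta^{-d}.
\]
\end{lemma}

\begin{proof}
Take $\varphi_0$ admissible in \eqref{eq:K} with $N(T\varphi_0)\le2K$. After symmetrizing, it is even. The set $\mathcal E=\{\zeta:n|\widehat{T\varphi_0}(\zeta)|>K\}$ has at most $4n$ elements, so $\sum_{\mathcal E}|\widehat{T\varphi_0}|\le4K$. Let $\varphi_{\mathcal E}$ be the part of $\varphi_0$ with spectrum in $\mathcal E$. Then $\sn{T\varphi_{\mathcal E}}2\le2K$ and $\|T\varphi_{\mathcal E}\|_\infty\le4K$, so $N(T\varphi_{\mathcal E})\le4K$. Since $|t_\zeta|\ge1$ on $\mathcal E$, we also have $|\varphi_{\mathcal E}(0)|\le4K$. Hence
\[\varphi=\frac{\varphi_0-\varphi_{\mathcal E}}{1-\varphi_{\mathcal E}(0)}\]
is a spike of cost at most $7K$. Applying \eqref{eq:K} to its translates gives $\|\varphi\|_\infty\le7$. The remaining bounds on $\varphi$ hold because $|t_\zeta|\ge M_*^{k/d}$ on its spectrum.

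The function $\varphi_\theta$ is an average of modulations $e_\eta\varphi$ with $|\eta|\le\theta\rho$. This and Lemma~\ref{lem:ball}(1) give the leakage bound. Since $|t_{\zeta+\eta}|\le(1+\theta)^k|t_\zeta|$ for $|\zeta|\ge\rho$, it also gives the required bound on $n\|\widehat{T\varphi_\theta}\|_\infty$.

For the rest of the cost, we claim that every Hilbert-valued $u\in W^{1,p}$ with $\Proj_1u=0$ satisfies
\begin{equation}\label{eq:reverse}
N(u)\le CN(\nabla u)/\rho .
\end{equation}
If $\sn up\le\sn u2$, this follows from Parseval's identity. Otherwise log-convexity gives $\sn u{pd/(d-1)}\ge\sn up$. For $w=|u|^p$, this says that $\|w\|_{d/(d-1)}\ge n^{1/d}\|w\|_1$. On the other hand, $w(x)\le\int(w+|\partial_aw|)\,dx_a$ for each coordinate $a$. The Loomis--Whitney inequality then gives, as in the usual proof of the Sobolev inequality,
\[
\|w\|_{d/(d-1)}\le\prod_{a=1}^d\big(\|w\|_1+\|\partial_aw\|_1\big)^{1/d}\le\|w\|_1+d^{-1/2}\|\nabla w\|_1 .
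\]
Since $\|\nabla w\|_1\le p\|u\|_p^{p-1}\|\nabla u\|_p$, we get $(n^{1/d}-1)\|u\|_p\le pd^{-1/2}\|\nabla u\|_p$. This proves \eqref{eq:reverse}.

Let $T_j=(2\pi\rho)^{-j}\nabla^j$. Iterating \eqref{eq:reverse} gives $N(T_j\varphi)\le7KC^{k-j}$. By the Leibniz rule, $|T(e_\eta\varphi)|\le\sum_j\binom kj\theta^{k-j}|T_j\varphi|$. Therefore $N(T\varphi_\theta)\le7K(1+C\theta)^k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:K}]
It remains to prove the lower bound. Let $H_s$ be the periodized density of $\mathcal N(0,sI_d)$. The Hermite polynomials satisfy $\E\,\mathrm{He}_\alpha^2=\alpha!$, so Cauchy--Schwarz gives
\[
\|\nabla^kH_s\|_1\le s^{-k/2}\Big(\sum_{|\alpha|=k}k!\Big)^{1/2}\le\Big(\frac{d+k}s\Big)^{k/2}.
\]
For $s\le1$ we have $\|H_s\|_\infty\le(4/s)^{d/2}$, and hence $\|H_s\|_q\le(4/s)^{d/(2p)}$.

Let $\varphi$ be the spike of Lemma~\ref{lem:spike}. It has mean zero, so
\[
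1=\varphi(0)=\int_0^\infty\frac{s^{k-1}}{(k-1)!}\int(\nabla^kH_s*H_s)\cdot\nabla^k\varphi\ dx\,ds .
\]
This identity is immediate for trigonometric polynomials of mean zero, and extends by density using the bounds below. Split the integral at $s_0=n^{-2/d}$. The part $s\le s_0$ is at most
\[
\frac{C^d(d+k)^{k/2}}{(k-1)!}\cdot\frac{s_0^{(k-d/p)/2}}{k-d/p}\cdot7K(2\pi\rho)^kn^{-1/p}\le C^dK .
\]
The part $s>s_0$ equals $\sum_\zeta\hat\varphi(\zeta)\,\P(\Gamma_k>4\pi^2s_0|\zeta|^2)$, where $\Gamma_k$ is a Gamma variable of shape $k$. Since $\P(\Gamma_k>t)\le2^ke^{-t/2}$, this part is at most $2^k\|\hat\varphi\|_\infty H_{s_0}(0)\le C^dK$. Thus $1\le C^dK$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fit}]
For $\kappa>1/2$, this is Lemma~\ref{lem:chain}. Let $\kappa\le1/2$. Apply Lemma~\ref{lem:step} with the spike $\varphi$ of Lemma~\ref{lem:spike}. This costs $CK\delta^\tau$ and, taking $m=2$, leaves a $\min(\delta,CM_*^{-2/p})$-residual.

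Suppose that $\beta>0$. Then $\beta\ge1/d$ because $k$ is an integer, and so $1/\beta\lesssim\log M_*$. By \eqref{eq:CS}, $K^{-2}\le S(M_*,\infty)\lesssim\log M_*$. Lemma~\ref{lem:chain} fits what remains at cost $C\delta^{\tau/4}M_*^{-\tau/(2p)}\le CK\delta^{\tau/4}$.

Suppose that $\beta\le0$, so that $M_*=e^{bd}$. Apply Lemma~\ref{lem:step} a second time, with $\varphi_\theta$. This costs at most $CK(1+C\theta)^ke^{-bd\tau/p}\delta^{\tau/2}$. We fix $\theta$ small enough that this is at most $CK\delta^{\tau/2}$. Given $L$, we can then choose $m$ so large that $C_m\leak_m(\varphi_\theta)\le e^{-Ld}$. Lemma~\ref{lem:chain} fits what remains at cost $C\delta^{\tau/4}e^{-Ld\tau/4}$. By Lemma~\ref{lem:K}, this is at most $CK\delta^{\tau/4}$ when $L$ is large enough.
\end{proof}

\subsection{Stability}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Let $G_M=n^{-1}\sum_{v(\zeta)>M}|t_\zeta|^{-2}t_\zeta e_\zeta$, summed over the shells $\{A<v\le2A\}$ with $A=2^jM$. It is real, since $t_{-\zeta}=\overline{t_\zeta}$. Each shell has $\sn\cdot2$-norm at most $CA^{1/2-k/d}$, so $\sn{G_M}2\le CM^{1/2-k/d}$.

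If $q>2$, Lemma~\ref{lem:ball}(3) bounds the $\sn\cdot q$-norm of the shell by $Ce^{-cd}A^{1/p-k/d}$. Since $k/d-1/p\ge d^{-2}$, summing gives $\sn{G_M}q\le C_Md^2e^{-cd}\to0$.

The representation holds for trigonometric polynomials, and hence on $W^{k,p}$ by density. The final estimate follows from \eqref{eq:shot}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
Fix $\theta\in(0,1/4)$. We claim that there are a Fourier projection $\Proj$ of rank at most $2\theta n$, whose range contains the constants, and a kernel $G$ such that
\begin{equation}\label{eq:rep}
(h-\Proj h)(x)=n\int G(x'-x)\cdot Th(x')\,dx',\qquad\Big\|\sum_i\xi_iG(\cdot-x_i)\Big\|_{q,\P}\le C_\theta/K .
\end{equation}
For $\kappa>1/2$, this is Lemma~\ref{lem:tail} with $M=\theta$.

For $\kappa\le1/2$, take $\Proj=\Proj_{1/M_*}$. By \eqref{eq:b}, $N(T(h-\Proj_{M_*}h))\le2N(Th)$. So \eqref{eq:K} gives $|(h-\Proj_{M_*}h)(0)|\le2N(Th)/K$. By \eqref{eq:CS} and \eqref{eq:S}, $|(\Proj_{M_*}h-\Proj h)(0)|\le CN(Th)/K$. Apply the Hahn--Banach theorem to the subspace $\{(Th,Th)\}$ of $L^2\times L^p$. It gives $G=G'+G''$ with
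\[(h-\Proj h)(0)=n\int G\cdot Th,\qquad \sn{G'}2+\sn{G''}q\le C/K.\]
Translation invariance and \eqref{eq:shot}, with $q\le2$, now prove \eqref{eq:rep}.

Condition on $X$, and let $\mathcal A=\{(h-\Proj h)(X):\|Th\|_p\le\epsilon K\}$. By \eqref{eq:rep}, its Gaussian width $W$ satisfies $\E W\le C_\theta\epsilon n$. By (A4), it has a $\theta\sqrt n$-net of size at most $\exp(CW^2/(\theta^2n))$. Let $V\subset\R^n$ be the restriction to $X$ of the range of $\Proj$. By symmetrization with random signs $\varepsilon_i$, the expectation in the proposition is at most
\[
2\theta+\frac2n\,\E\max_{a\text{ in the net}}\ \sup_{w\in V}\Big|\sum_i\varepsilon_i\min(1,|a_i+w_i|)\Big| .
\]
We have $\min(1,|t|)=\int_0^1(\mathbf 1_{t>u}+\mathbf 1_{t<-u})\,du$, and $V$ contains the constants. So the supremum is at most twice the maximum of $|\sum_{i\in I}\varepsilon_i|$ over the sets $I=\{i:\pm(a_i+w_i)>0\}$, $w\in V$. By (A3) there are at most $2(e/(2\theta))^{2\theta n}$ such sets for each $a$. The sub-Gaussian maximal inequality bounds the display by
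\[
C\sqrt{\theta\log(1/\theta)}+\frac{C\,\E W}{\theta n}\le C\sqrt{\theta\log(1/\theta)}+C_\theta\epsilon .
\]
Let $\epsilon\to0$ and then $\theta\to0$.
\end{proof}

\subsection{The Hilbert space estimator}

In this subsection $\kappa>1/2$, the parameters $M$ and $\lambda$ are fixed, and $\Lambda=\Lambda_M$. The point $x$ is uniform on $\T$ and independent of the training set.

\begin{lemma}\label{lem:quad}
Let $A=A(X)$ be a $\Lambda\times\Lambda$ matrix with uniformly bounded operator norm. Suppose that replacing one input changes $A$ by a matrix of bounded rank. Suppose also that translating all inputs by $x_0$ multiplies $A_{\zeta\zeta'}$ by $e_{\zeta'-\zeta}(x_0)$. If $H$ is deterministic with uniformly bounded entries, then
\[
Q=\frac1n\sum_{\zeta,\zeta'}A_{\zeta\zeta'}H_{\zeta\zeta'}e_{\zeta-\zeta'}(x)
\]
has mean $n^{-1}\sum_\zeta H_{\zeta\zeta}\E A_{\zeta\zeta}$ and variance tending to zero.
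\end{lemma}

\begin{proof}
Write $Q=n^{-1}\sum_\eta a_\eta e_\eta(x)$. Each $a_\eta$ is the trace of $A$ times a weighted shift of bounded norm. It therefore changes by $O(1)$ when one input is replaced, and the Efron--Stein inequality gives $\Var a_\eta=O(n)$. Translation invariance gives $\E a_\eta=0$ for $\eta\ne0$, so $\Var Q=n^{-2}\sum_\eta\Var a_\eta$.

By Lemma~\ref{lem:ball}(2), the exceptional $\eta$ contribute $O(e^{-d/20})$. For the others, Cauchy--Schwarz gives $|a_\eta|^2\le O(e^{-d/20}n)\sum_\zeta|A_{\zeta+\eta,\zeta}|^2$. Since $\|A\|_F^2=O(n)$, they also contribute $O(e^{-d/20})$.
\end{proof}

Let $u(x)=n^{-1/2}(\overline{e_\zeta(x)})_{\zeta\in\Lambda}$ and $u_i=u(x_i)$, and let $U$ have rows $u_i^*$. For $\theta\in[0,1)$, define
\[
\Delta_\theta=\operatorname{diag}\big(\max(v(\zeta),\theta)^{2k/d}\big),\qquad R_\theta=(U^*U+\lambda\Delta_\theta)^{-1},\qquad F_\theta(x)=u(x)^*R_\theta U^*\xi .
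\]
The inverse exists also for $\theta=0$, because $U$ does not annihilate the constant mode. Each $F_\theta$ is the unique minimizer of a quadratic functional invariant under complex conjugation, so it is real. We have $F_0=F$. Since $U^*U+\lambda\Delta_0\preceq R_\theta^{-1}$,
\begin{equation}\label{eq:contract}
0\preceq UR_\theta U^*\preceq I,\qquad\|\Delta_0^{1/2}R_\theta U^*\|\le\lambda^{-1/2}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:modulus}]
Compare $F$ with the band-limited function of Lemma~\ref{lem:chain}. The minimum of \eqref{eq:ridge} has expectation at most $C(1/M+\lambda)\le C\lambda$. Together with \eqref{eq:contract}, this proves the first two claims.

Let $Y=\Delta_0^{1/2}R_0U^*$, and let $\omega_\zeta=t_\zeta/|t_\zeta|$, with $\omega_0=0$. Let $\Omega$ be the matrix with columns $n^{-1/2}e_\zeta(x)\omega_\zeta$. Then $TF(x)=\Omega Y\xi$. Given $(X,x)$, this is a centered Gaussian vector with covariance
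\[\mathcal C=\Omega YY^*\Omega^*\preceq\lambda^{-1}\Omega\Omega^*.\]
In particular $\tr\mathcal C\le2M/\lambda$, so all moments of $|TF(x)|$ are bounded.

The matrix $A=YY^*=\Delta_0^{1/2}R_0U^*UR_0\Delta_0^{1/2}$ satisfies the hypotheses of Lemma~\ref{lem:quad}. With $H_{\zeta\zeta'}=\omega_\zeta\cdot\overline{\omega_{\zeta'}}$, that lemma gives $\Var(\tr\mathcal C)\to0$. The conditional variance of $|TF(x)|^2$ is
\[
2\|\mathcal C\|_F^2\le\frac2{\lambda^2n^2}\sum_{\zeta,\zeta'\in\Lambda\setminus\{0\}}\Big(\frac{\zeta\cdot\zeta'}{|\zeta||\zeta'|}\Big)^{2k}\le\frac{2|\Lambda|^2}{\lambda^2n^2d}\to0 .
\]
Here we lowered the exponent $2k$ to $2$ and used that $\sum\zeta\zeta^\top/|\zeta|^2$ is a multiple of the identity, by the symmetries of $\Lambda$. Hence $\Var|TF(x)|^2\to0$. With the moment bounds, this gives $|TF(x)|-\mu\to0$ in every $L^r$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:law}]
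Fix $\theta\in(0,1)$. The matrix $R_0-R_\theta$ has rank at most $|\Lambda_\theta|$. By \eqref{eq:contract},
\[
\frac1n\E|(F-F_\theta)(X)|^2+\lambda\tn{T(F-F_\theta)}2^2\le C\theta .
\]
Since $\kappa>1/2$, we may apply Proposition~\ref{prop:stable} with $p=2$. It gives
\begin{equation}\label{eq:theta}
\lim_{\theta\to0}\limsup\E\|F-F_\theta\|_0=0 .
\end{equation}

We now find the law of $F_\theta$. Write $R=R_\theta$ and $\Delta=\Delta_\theta$. The norm of $R$ is bounded because $\theta>0$. Let $t=n^{-1}\E\tr R$ and $B=(\lambda\Delta+(1+t)^{-1}I)^{-1}$, a bounded deterministic diagonal matrix. Let $R'$ be defined like $R$, without the first input. Multiply $I=(\lambda\Delta+\sum_iu_iu_i^*)R$ by $B$ and take traces. The Sherman--Morrison formula gives
\[
\frac1n\tr B=\frac1n\E\tr(\lambda\Delta RB)+\E\frac{u_1^*R'Bu_1}{1+u_1^*R'u_1}.
\]
Lemma~\ref{lem:quad} applies to both quadratic forms, with $x_1$ as the test point. Also $R-R'$ has rank one and bounded norm. So the last term equals $(1+t)^{-1}n^{-1}\E\tr(RB)+o(1)$, and therefore $n^{-1}\tr B=t+o(1)$.

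Put $P(v)=\max(v,\theta)^{2\kappa}$. By \eqref{eq:count}, every limit point $w$ of the bounded sequence $\lambda(1+t)$ satisfies
\begin{equation}\label{eq:fixed}
\frac\lambda w+\int_0^M\frac{dv}{1+wP(v)}=1 .
\end{equation}
The left side is strictly decreasing in $w$, so the solution $w=w(\lambda)$ is unique. It is differentiable, with
\begin{equation}\label{eq:deriv}
w'(\lambda)=\Big(1-\int_0^M\frac{dv}{(1+wP(v))^2}\Big)^{-1}.
\end{equation}
Write $u=u(x)$. By Lemma~\ref{lem:quad}, $\lambda u^*Ru\to w(\lambda)-\lambda$ in probability, and this holds for every $\lambda>0$.

Given $(X,x)$, the variable $F_\theta(x)$ is a centered Gaussian with variance
\[u^*RU^*URu=\partial_\lambda(\lambda u^*Ru).\]
The function $\lambda\mapsto\lambda u^*Ru$ is concave, as one sees by diagonalizing $\Delta^{-1/2}U^*U\Delta^{-1/2}$. Its derivative lies between its difference quotients, so this variance converges in probability to $w'(\lambda)-1$. Moreover, $\xi\mapsto\int\phi(F_\theta)$ has Lipschitz constant $O(\|RU^*\|/\sqrt n)=O(n^{-1/2})$. The Gaussian Poincar\'e inequality now gives
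\[
\int\phi(F_\theta)\to\E\phi\big(\sqrt{w'(\lambda)-1}\,Z\big)\quad\text{in probability.}
\]
Let $\theta\to0$ and use \eqref{eq:theta}. This proves the first claim, with $s(\lambda,M)^2+1$ given by \eqref{eq:fixed} and \eqref{eq:deriv} for $P(v)=v^{2\kappa}$.

Finally, as $\lambda\to0$ and $M\to\infty$, the solution of \eqref{eq:fixed} tends to the number $w_0$ defined by $\int_0^\infty(1+w_0v^{2\kappa})^{-1}dv=1$. By scaling, $\int_0^\infty(1+wv^{2\kappa})^{-1}dv=(w/w_0)^{-1/(2\kappa)}$. Differentiating at $w_0$ gives
\[
1-\int_0^\infty\frac{dv}{(1+w_0v^{2\kappa})^2}=\int_0^\infty\frac{w_0v^{2\kappa}}{(1+w_0v^{2\kappa})^2}\,dv=\frac1{2\kappa}.
\]
By \eqref{eq:deriv} and dominated convergence, $s(\lambda,M)^2\to2\kappa-1$.
\end{proof}

\end{document}
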